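# An Ant System that Solves Markov Decision Processes with Linearly Many Policy Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang, Gutjahr, Yang, and Park proved that their ant system ANT-PI finds the optimal policy of a discounted Markov Decision Process (MDP) with probability at least $1-\epsilon$. Their theorem needs a unique optimum and parameters that depend on $\epsilon$, and it gives no polynomial bound on the effort. We show that ANT-PI can need exponentially many policy evaluations, however the number of ants and the evaporation factor are chosen, and we give new sampling and pheromone rules that remove all three limitations. For every number of ants and every evaporation factor, the resulting colony almost surely finds an optimal policy, certifies it, and eventually generates no other policy. At a fixed discount factor, the expected number of evaluations up to certification is linear in the number of state-action pairs, whatever the costs and transition probabilities. This order is optimal among all methods that learn about the MDP only by evaluating deterministic stationary policies.

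**Keywords:** Ant system, Markov decision process, policy switching, convergence rate, query complexity

## 1 Introduction

Ant systems build random solutions of an optimization problem from pheromone values, which are revised according to the solutions already seen. Starting from Gutjahr's convergence theorem [11], Chang, Gutjahr, Yang, and Park [4] brought this approach to discounted Markov Decision Processes (MDPs). Their algorithm ANT-PI evaluates the policies drawn by $n$ ants and merges them into an elite policy by policy switching [3]. It thereby avoids the minimization over actions in Policy Iteration (PI).

Their main result [4, Theorem 3.4] assumes a unique optimal policy. It says that, for each $\epsilon>0$, a large enough $n$ or a small enough evaporation factor $\mu$ makes the success probability at least $1-\epsilon$ in all sufficiently late iterations.

Stronger qualitative results are known. For general ant systems, convergence with probability one is obtained from time-dependent evaporation or from lower bounds on the pheromone [12, 19], and uniqueness of the optimum can be dropped [13]. For MDPs, evolutionary policy iteration [5] and evolutionary random policy search [15] converge with probability one, and systematic forms of policy switching terminate finitely [2]. Polynomial time bounds for ant systems are known for shortest path problems, including some with noisy lengths [1, 6]. We know of no polynomial bound for an ant system on general discounted MDPs.

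In this paper, we prove a convergence theorem with a rate that is optimal at every fixed discount factor $\gamma$. Let $N$ be the number of states, let $M+N$ be the number of state-action pairs, and let $H=1/(1-\gamma)$. Our algorithm, ANT-MARK, keeps the construction graph, the policy evaluations, and the policy switching of ANT-PI, and changes the sampling and pheromone rules. It converges almost surely for all $n\ge1$ and $\mu\in(0,1]$, with no uniqueness assumption and no parameter schedule (Theorem 3.1). Already with one ant, it certifies an exactly optimal policy after

$$O\big(M\,H\log(2H)\min\{N,H^3\}\big)$$

policy evaluations in expectation. For fixed $\gamma$ this is $O(M)$. Three lower bounds complete the picture:

- Every method based on such evaluations needs $\Omega(M)$ of them (Theorem 4.1).
- ANT-PI can need $e^{\Omega(N)}$ of them, so a change of algorithm is unavoidable (Theorem 4.2).
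- Uniform mutation of the elite combined with policy switching can need $\Omega(MN)$ of them at every mutation rate. The pheromone therefore saves a factor of order $N$ (Theorem 4.3).

The closest quantitative results concern algorithms that read the costs and transition probabilities. Building on [20, 14], Scherrer [18] bounded the number of iterations of PI by $O(MH\log(2H))$. Graur, Sidford, and Tu [10] recently gave a randomized PI that needs only $N$ improvement steps at fixed $\gamma$, up to logarithmic factors. An improvement step inspects every action, which takes $M$ evaluations if the actions are tested one at a time. Used in that way, these results give at best about $M^2$ and $MN$ evaluations. At fixed $\gamma$, an entire run of ANT-MARK uses as many evaluations as a constant number of such steps.

To achieve this, each ant must test actions at many states at once. The obstacle is that one very costly action can hide the benefit of all the others. We let each ant mark one action that its value function proves to be useless at present. The mark expires when the elite has improved by a specified amount, and pheromone evaporates only from marked actions. An ant that does very badly then leaves a mark that never expires, while the remaining ants are accurate enough to improve the elite.

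Several ingredients have precedents. Mixing a preferred action with pheromone-guided exploration resembles the rule of [7]. Discouraging solution components is the idea of anti-pheromone [16] and tabu search [9], and our marks are related to the action elimination tests of dynamic programming [17, Section 6.7]. The observation that an action matters over only a bounded range of error scales comes from [20, 14, 18]. Our contribution is a marking rule that uses value functions alone, together with the amortized analysis that yields the linear bound.

Section 2 fixes notation and recalls ANT-PI. Section 3 presents ANT-MARK and proves the convergence theorem. Section 4 contains the lower bounds, and Section 5 closes with some remarks.

## 2 Background

### 2.1 Markov Decision Processes

An MDP has a finite state set $X$, finite nonempty action sets $A(x)$, transition probabilities $P(y|x,a)$, real costs $C(x,a)$, and a discount factor $\gamma\in(0,1)$. We put

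$$N=|X|,\qquad M=\sum_{x\in X}(|A(x)|-1),\qquad \alpha=\max_{x}|A(x)|,\qquad H=\frac1{1-\gamma},$$

and assume $M\ge1$. As in the construction graph of [4], a pair $(x,a)$ with $a\in A(x)$ is an *arc*. A *policy* selects one arc at each state, so exactly $M$ arcs lie outside it.

For $U:X\to\mathbb R$, write $P_{x,a}U=\sum_yP(y|x,a)U(y)$ and $\|U\|=\max_x|U(x)|$. Inequalities between functions are pointwise. The value function of a policy $\pi$ is the unique solution of

$$V^\pi(x)=C(x,\pi(x))+\gamma P_{x,\pi(x)}V^\pi,\qquad x\in X.$$

A *policy evaluation* returns this function. A policy is *optimal* if its value function equals $V^*=\min_\pi V^\pi$. Such a policy exists [17], and it minimizes $J^\pi_\delta=\sum_x\delta(x)V^\pi(x)$ for every initial distribution $\delta$.

The *reduced cost* of an arc with respect to $U$ is

$$g_U(x,a)=C(x,a)+\gamma P_{x,a}U-U(x).$$

By Bellman's equation, $g_*:=g_{V^*}$ is nonnegative and vanishes on at least one arc at every state. For all functions $U,U'$ and every policy $\sigma$, the definitions give

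$$g_U(x,a)=g_{U'}(x,a)+\gamma P_{x,a}(U-U')-(U-U')(x),\tag{1}$$

$$(V^\sigma-U)(x)=g_U(x,\sigma(x))+\gamma P_{x,\sigma(x)}(V^\sigma-U).\tag{2}$$

Iterating (2) shows that $V^\sigma\le U$ if $g_U\le0$ on all arcs of $\sigma$, and that $V^\sigma\ge U$ if $g_U\ge0$ on all of them.

**Lemma 2.1** *Suppose that $\sigma$ and $\sigma'$ agree outside a state $x$, and let $a=\sigma(x)$. Then*

$$\min\{V^\sigma(x),V^{\sigma'}(x)\}\le C(x,a)+\gamma P_{x,a}V^{\sigma'}.$$

**Proof:** Let $U=V^{\sigma'}$. If $g_U(x,a)\ge0$, then $V^{\sigma'}(x)$ satisfies the bound. Otherwise $g_U\le0$ on all arcs of $\sigma$. Then $V^\sigma\le U$, and $V^\sigma(x)=C(x,a)+\gamma P_{x,a}V^\sigma$ satisfies the bound. ∎

*Policy switching* on a nonempty set $\Lambda$ of policies forms a policy $\bar\pi$ as follows. At each state $x$, it copies the action of a member of $\Lambda$ whose value at $x$ is smallest.

**Theorem 2.1** ([3]; see also [4, Theorem 3.1]) *The policy $\bar\pi$ satisfies $V^{\bar\pi}\le V^\pi$ for every $\pi\in\Lambda$.*

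### 2.2 ANT-PI

ANT-PI starts from an elite policy $\pi^e_0$ and the pheromone $\tau_0(x,a)=1/|A(x)|$. In iteration $k$, the ants draw policies $\sigma_1,\dots,\sigma_n$. All actions are chosen independently, with probabilities proportional to $\tau_{k-1}(x,\cdot)$.

For $k\ge2$, ant $i$ is rewarded only if $J_\delta^{\sigma_i}\le J_\delta^{\pi^e_{k-1}}$. For $k=1$ there is no such restriction. If no ant is rewarded, the pheromone stays unchanged. Otherwise

$$\tau_k(x,a)=(1-\mu)\tau_{k-1}(x,a)+\frac\mu N\sum_{i=1}^n w_i\,\mathbf 1\{\sigma_i(x)=a\},\tag{3}$$

where the weights $w_i\ge0$ sum to one and are proportional to the rewards. The new elite $\pi_k^e$ is obtained by policy switching on $\{\pi^e_{k-1},\sigma_1,\dots,\sigma_n\}$.

## 3 ANT-MARK Algorithm

### 3.1 Algorithm description

Figure 1 gives the algorithm. It knows $X$, the sets $A(x)$, and $\gamma$, and it has access to $P$ and $C$ only through policy evaluations. Besides $n$ and $\mu$, it has an exploration probability $p$ with

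$$0<p\le p_0:=\frac{1}{4\min\{N,4H^3\}}.\tag{4}$$

In particular, $p\le1/4$.

---

- **Initialization:** Choose $n\ge1$, $\mu\in(0,1]$, $p$ as in (4), and any policy $\pi^e_0$. Evaluate $U_0=V^{\pi^e_0}$. Set $\tau_0\equiv1$. There are no marks.

- **Repeat** for $k=1,2,\dots$:

  - **Policy Generation:** Each of the $n$ ants draws a policy. All choices are independent, and action $a$ is chosen at $x$ with probability
  $$\rho_{k-1}(x,a)=(1-p)\,\mathbf 1\{a=\pi^e_{k-1}(x)\}+p\,\frac{\tau_{k-1}(x,a)}{\sum_{b\in A(x)}\tau_{k-1}(x,b)}.$$
  Let $\Lambda_k$ be the set of these policies, and evaluate them.

  - **Elite Policy Generation:** Obtain $\pi^e_k$ by policy switching on $\Lambda_k\cup\{\pi^e_{k-1}\}$, with ties resolved in favor of $\pi^e_{k-1}$. Evaluate $U_k=V^{\pi^e_k}$.

  - **Marking:** For each $\sigma\in\Lambda_k$ other than $\pi^e_k$, choose a state $x$ that maximizes $V^\sigma(x)-U_k(x)$ among the states with $\sigma(x)\ne\pi^e_k(x)$. Let $d$ be this maximum. Place on $(x,\sigma(x))$ a mark with threshold function $\theta=U_k-(1-\gamma)d$.

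  - **Pheromone Update:** Delete every mark whose threshold does not satisfy $\theta\le U_k$. Then set
  $$\tau_k(x,a)=\begin{cases}(1-\mu)\tau_{k-1}(x,a)&\text{if }(x,a)\text{ carries a mark},\\ 1&\text{otherwise.}\end{cases}$$

**Figure 1:** Ant system with expiring marks (ANT-MARK)

---

An arc may carry several marks. "At time $k$" means at the end of iteration $k$. By Theorem 2.1,

$$V^*\le U_k\le U_{k-1},\qquad U_k\le V^\sigma\quad(\sigma\in\Lambda_k).\tag{5}$$

Hence the error $\Delta_k=\|U_k-V^*\|$ is nonincreasing. The elite changes only if some ant is strictly better at some state. Therefore

$$U_k=U_{k-1}\quad\text{implies}\quad\pi^e_k=\pi^e_{k-1}.\tag{6}$$

Let $T$ be the first time at which all $M$ arcs outside the elite are marked. The algorithm can observe $T$, and we will see that it may stop there. For the convergence statements we let it run forever.

### 3.2 Policy generation

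For fixed $\gamma$, the probability $p_0$ does not tend to zero with $N$, so an ant may leave the elite at a constant fraction of the states. The next lemma limits the effect of these changes on the test of any one arc, provided that they do not raise any value too much.

**Lemma 3.1** *Let $\pi$ be a policy, $U=V^\pi$, and $s>0$. Let $\sigma'$ be a random policy with $\Pr(\sigma'(y)\neq\pi(y))\le p$ for all $y$, and put $D=V^{\sigma'}-U$. Then, for every arc $(x,a)$,*

$$\Pr\Big(\max_yD(y)\le Hs\ \text{ and }\ \gamma P_{x,a}D>\frac{s}{4H}\Big)\le\frac14.$$

**Proof:** The event requires $\sigma'\ne\pi$, which has probability at most $Np$. This settles the case $p\le1/(4N)$. By (4), we may now assume $p\le1/(16H^3)$.

Let $Y_1,Y_2,\dots$ be the Markov chain that has $Y_1\sim P(\cdot|x,a)$ and follows $\pi$. Define

$$h(y)=\sum_{t\ge1}\gamma^t\Pr(Y_t=y).$$

These numbers do not depend on $\sigma'$, and their sum is at most $H$.

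Fix $\sigma'$ with $\max_y D(y)\le Hs$. Let $Z$ be the set of states where $\sigma'$ differs from $\pi$, and let $\nu$ be the first $t\ge1$ with $Y_t\in Z$. By (2), $D(y)=\gamma P_{y,\pi(y)}D$ for $y\notin Z$. Iterating this identity gives

$$\gamma P_{x,a}D=E\big[\gamma^\nu D(Y_\nu);\ \nu<\infty\big]\le Hs\sum_{y\in Z}h(y).$$

The event in the lemma therefore implies $\sum_{y\in Z}h(y)>1/(4H^2)$. Over the choice of $\sigma'$, this sum has mean at most $pH$. Markov's inequality bounds the probability by $4pH^3\le1/4$. ∎

### 3.3 Marks and pheromone update

We first show that an arc that would improve the elite is never marked.

**Lemma 3.2** *In the marking step, $d=\|V^\sigma-U_k\|$. Moreover, if $(x,a)$ is marked at time $t$, then $g_{U_t}(x,a)\ge0$ and $a\ne\pi^e_t(x)$.*

**Proof:** Let $D=V^\sigma-U_k$, which is nonnegative by (5). At any state $z$ with $D(z)=\|D\|$, equation (2) gives

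$$g_{U_k}(z,\sigma(z))\ge(1-\gamma)\|D\|.$$

If $\|D\|>0$, this forces $\sigma(z)\ne\pi^e_k(z)$, because $g_{U_k}$ vanishes on the arcs of $\pi^e_k$. Thus $d=\|D\|$, which is also true when $D=0$. It follows that the arc $(x,a)$ marked by $\sigma$ has $g_{U_k}(x,a)\ge(1-\gamma)d$.

Suppose that this mark is present at time $t\ge k$. Then $0\le U_k-U_t\le(1-\gamma)d$, and (1) yields

$$g_{U_t}(x,a)\ge(1-\gamma)d-\gamma(1-\gamma)d=(1-\gamma)^2d\ge0.$$

If $d>0$, the reduced cost is positive, so $a\ne\pi^e_t(x)$. If $d=0$, then $U_t=U_k$, and (5) and (6) give $\pi^e_t(x)=\pi^e_k(x)\ne a$. ∎

In particular, the arcs of the elite have pheromone $1$, so the denominator in $\rho_k$ is at least $1$.

Call an arc *dead* once it has received a mark with $\theta\le V^*$. Such a mark is never deleted. Dead arcs lie outside the elite, so at most $M$ arcs ever die. This notion is used only in the analysis, since the algorithm does not know $V^*$.

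**Lemma 3.3** *Suppose that $\sigma\in\Lambda_k$ uses no arc that is dead at time $k-1$, and that one of the following holds:*

*(i) $\max_y\,(V^\sigma-U_{k-1})(y)>H\Delta_{k-1}$;*

*(ii) $\Delta_{k-1}=0$ and $\sigma\ne\pi^e_{k-1}$.*

*Then a new arc dies in iteration $k$.*

**Proof:** In case (i), (5) gives $\|V^\sigma-U_k\|>H\Delta_k$. Hence $\sigma\ne\pi^e_k$, and by Lemma 3.2 its mark has $\theta\le U_k-\Delta_k\le V^*$. In case (ii), the elite is unchanged by (5) and (6), so $\sigma$ places a mark with $\theta\le U_k=V^*$. In both cases the mark lies on an arc of $\sigma$, which was not dead before. ∎

If $\mu<1$, dead arcs retain some pheromone. Call iteration $k$ *clear* if the sum of $\tau_{k-1}$ over all arcs dead at time $k-1$ is at most $1$.

**Lemma 3.4** *At most $M/\mu$ iterations are not clear. In a clear iteration, given the past, an ant uses a dead arc with probability at most $p$.*

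**Proof:** An arc that dies in iteration $t$ has $\tau_k\le(1-\mu)^{k-t+1}$ for all $k\ge t$. The pheromone on dead arcs, summed over all times, is therefore at most $M/\mu$. This proves the first claim. A dead arc is outside the elite, so it is chosen with probability at most $p\,\tau_{k-1}(x,a)$. A union bound proves the second claim. ∎

### 3.4 Elite policy generation

We measure the progress of the elite on a geometric scale. Put

$$\lambda=\frac{1+\gamma}2=1-\frac1{2H},\qquad \ell=\big\lceil 2H\ln(8H^2)\big\rceil .$$

For $j\in\mathbb Z$ and $s=\lambda^j$, call an arc

- *light at level $j$* if $g_*\le s/(4H)$,
- *medium at level $j$* if $s/(4H)<g_*\le2Hs$,
- *heavy at level $j$* if $g_*>2Hs$.

Let $K_j(x)$ be the number of arcs at $x$ that are medium at level $j$. At most $M$ arcs have $g_*>0$, and no other arc is ever medium. Such an arc is medium exactly when $\lambda^j\in[g_*/(2H),\,4Hg_*)$. Since $\ln(1/\lambda)\ge1/(2H)$, this happens at no more than $\ell$ levels.

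Define the potential

$$\Phi_k=M-\#\{\text{arcs dead at time }k\}+\sum_{j\in\mathbb Z}\sum_{x\in X}K_j(x)\,\mathbf 1\{U_k(x)-V^*(x)>\lambda^{j+1}\}.$$

It is nonincreasing in $k$, and

$$0\le\Phi_k\le M(\ell+1).\tag{7}$$

The next lemma is the central step. It shows that whenever progress is unlikely, the resulting drop in potential is correspondingly large.

**Lemma 3.5** *Condition on the history up to time $k-1$, and suppose that $k\le T$ and that iteration $k$ is clear. Then there are an integer $K$ with $1\le K\le\alpha$ and a set $S$ of policies such that:*

*(a) each ant draws a policy in $S$ with probability at least $p/(24K)$;*

*(b) if some ant does so, then $\Phi_k\le\Phi_{k-1}-K$.*

**Proof:** Write $\pi,U,\Delta,\tau$ for the elite, its value function, its error, and the pheromone at time $k-1$. The words "dead" and "marked" refer to that time.

We will single out a state $x$ determined by the history. Let $W=\sum_b\tau(x,b)$. Let $\sigma$ be the policy of one ant, and obtain $\sigma'$ from $\sigma$ by resetting the action at $x$ to $\pi(x)$. We use three facts:

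- $\sigma'$ is independent of $\sigma(x)$;
- $\Pr(\sigma(x)=\pi(x))\ge1-p\ge3/4$;
- $\sigma'$ uses a dead arc with probability at most $1/4$, by Lemma 3.4.

Suppose first that $\Delta=0$. Since $k-1<T$, some arc outside $\pi$ is unmarked. Let $x$ be its state, and let $u\ge1$ be the total pheromone on the arcs at $x$ that are neither dead nor in $\pi$. Clearness gives $W\le u+2$, so the ant picks one of these arcs with probability at least $p/3$. Thus, with probability at least $p/4$, the policy $\sigma$ differs from $\pi$ and uses no dead arc. Let $S$ be the set of such policies and let $K=1$. Lemma 3.3(ii) gives (b).

Now suppose that $\Delta>0$, and put $G=U-V^*$. Choose $x$ with $G(x)=\Delta$, and choose $j$ so that $s=\lambda^j$ satisfies $\lambda s<\Delta\le s$. Classify arcs at level $j$. Call a policy *poor* if its value exceeds $U$ by more than $Hs$ at some state.

In the first two cases below, $K=1$ and $S$ is the set of poor policies that use no dead arc. Lemma 3.3(i) then gives (b).

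*Case 1: $\sigma'$ is poor with probability at least $1/2$.* Then $\Pr(\sigma'\in S)\ge1/4$. Hence $\Pr(\sigma\in S)\ge\frac34\cdot\frac14\ge p/24$.

*Case 2: the heavy arcs at $x$ that are not dead carry pheromone at least $W/2$.* The ant chooses one of them with probability at least $p/2$. If it does, (2) gives $V^\sigma(x)-V^*(x)>2Hs$. Thus $V^\sigma(x)-U(x)>(2H-1)s\ge Hs$, and $\sigma$ is poor. Hence $\Pr(\sigma\in S)\ge\frac p2\cdot\frac34\ge p/24$.

*Case 3: neither Case 1 nor Case 2 holds.* Take

$$K=K_j(x),\qquad S=\{\xi:\ V^\xi(x)-V^*(x)\le\lambda s\}.$$

If an ant draws a policy in $S$, then by (5) the term of the potential indexed by $(j,x)$ falls from $K$ to $0$. This proves (b). By (2),

$$g_*(x,\pi(x))=G(x)-\gamma P_{x,\pi(x)}G\in\big((\lambda-\gamma)s,\ s\big]=\big(s/(2H),\ s\big].$$

So the arc of the elite at $x$ is medium, and $1\le K\le\alpha$.

Choose $a^*$ with $g_*(x,a^*)=0$. By (1), $g_U(x,a^*)\le\gamma\Delta-\Delta<0$, so this arc is unmarked by Lemma 3.2. The total pheromone $w$ on the light arcs at $x$ is therefore at least $1$. The medium arcs at $x$ carry at most $K$, and the dead arcs carry at most $1$. Since Case 2 fails, $W\le2(w+K+1)$. Consequently

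$$\frac wW\ge\frac1{2(K+2)}\ge\frac1{6K}.\tag{8}$$

For each light arc $(x,a)$, let $E_a$ be the event $\gamma P_{x,a}(V^{\sigma'}-U)\le s/(4H)$. It depends only on $\sigma'$. Since Case 1 fails, Lemma 3.1 gives $\Pr(E_a)\ge\frac12-\frac14=\frac14$. On $E_a$,

$$\begin{aligned}C(x,a)+\gamma P_{x,a}V^{\sigma'}-V^*(x)&=g_*(x,a)+\gamma P_{x,a}G+\gamma P_{x,a}(V^{\sigma'}-U)\\&\le\frac s{4H}+\gamma s+\frac s{4H}=\lambda s.\end{aligned}\tag{9}$$

We claim that

$$\Pr(\sigma\in S\mid\sigma')\ge\sum_{a:\,(x,a)\text{ light}}\frac{p\,\tau(x,a)}W\,\mathbf 1_{E_a}.\tag{10}$$

If $\sigma'\in S$, the left side is at least $1-p$ and the right side is at most $p$. If $\sigma'\notin S$, then (9) and Lemma 2.1 show that $\sigma\in S$ whenever $\sigma(x)$ is a light action $a$ for which $E_a$ holds. This proves (10). Taking expectations and using (8), we obtain

$$\Pr(\sigma\in S)\ge\frac{pw}{4W}\ge\frac p{24K}.\qquad∎$$

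### 3.5 Convergence

We can now state the main result. Let $P_k$ be the probability that both the elite $\pi^e_k$ and the policy of a given ant in iteration $k$ are optimal. Put

$$\beta=\frac{np}{np+24},\qquad B=\frac{M(\ell+1)}\beta+\frac M\mu.$$

**Theorem 3.1** *Consider any finite discounted MDP, any initial policy, any $n\ge1$ and $\mu\in(0,1]$, and any $p$ satisfying (4). Then ANT-MARK has the following properties.*

1. *With probability one, $T$ is finite, $\pi^e_T$ is optimal, and $\pi^e_k=\pi^e_T$ for all $k\ge T$. Moreover, all ants draw $\pi^e_T$ in all but finitely many iterations.*

2. *$E[T]\le B$, and for every $\epsilon\in(0,1)$,*
$$\Pr\Big(T>2B+\frac{2\alpha}\beta\ln\frac1\epsilon\Big)\le\epsilon.$$

3. *For every $\epsilon\in(0,1)$, we have $P_k\ge1-\epsilon$ whenever*
$$k\ge2B+\frac{2\alpha}\beta\ln\frac2\epsilon+\frac1\mu\ln\frac{2M}\epsilon .$$

**Proof:** We begin with assertion 2. Let $I_k$ be the indicator that $k\le T$ and iteration $k$ is clear. It is determined by the history $\mathcal F_{k-1}$. Put $R_k=I_1+\dots+I_k$ and $R=\lim_kR_k$. By Lemma 3.4, $T\le R+M/\mu$.

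Suppose that $I_k=1$. Take $K$ from Lemma 3.5 and let $q=p/(24K)$. The ants are conditionally independent, so the potential drops by at least $K$ with conditional probability at least

$$1-(1-q)^n\ge\frac{nq}{1+nq}=\frac{np}{np+24K}\ge\frac\beta K.\tag{11}$$

The potential never increases, so $E[\Phi_{k-1}-\Phi_k\mid\mathcal F_{k-1}]\ge\beta I_k$ for every $k$. Summing over $k$ and using (7) gives $E[R]\le M(\ell+1)/\beta$. Hence $E[T]\le B$.

For the tail bound, recall that $1-e^{-z}\ge z/2$ on $[0,1]$. When $I_k=1$, (11) and $K\le\alpha$ give

$$E\big[e^{(\Phi_k-\Phi_{k-1})/\alpha}\mid\mathcal F_{k-1}\big]\le1-\frac\beta K\big(1-e^{-K/\alpha}\big)\le e^{-\beta/(2\alpha)}.$$

Thus $\exp(\Phi_k/\alpha+\beta R_k/(2\alpha))$ is a supermartingale. By (7) and monotone convergence,

$$E\big[e^{\beta R/(2\alpha)}\big]\le e^{M(\ell+1)/\alpha}.$$

By Markov's inequality, $R\le(2/\beta)\big(M(\ell+1)+\alpha\ln(1/\epsilon)\big)$ with probability at least $1-\epsilon$. This proves assertion 2 and shows that $T$ is almost surely finite.

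At time $T$, Lemma 3.2 gives $g_{U_T}\ge0$ on all arcs outside the elite, and $g_{U_T}=0$ on the arcs of the elite. Hence $V^\sigma\ge U_T$ for every policy $\sigma$, so $\pi^e_T$ is optimal. By (5) and (6), the elite never changes again and no further mark is deleted.

For $i\ge1$, every arc outside the elite then has $\tau_{T+i-1}\le(1-\mu)^i$. Given $\mathcal F_T$, an ant of iteration $T+i$ therefore differs from $\pi^e_T$ with probability at most

$$M(1-\mu)^i.\tag{12}$$

These bounds are summable over $i$ and over the $n$ ants. The Borel–Cantelli lemma completes assertion 1.

Finally, let $k$ be as in assertion 3. By assertion 2, we have $k-T\ge\mu^{-1}\ln(2M/\epsilon)$ with probability at least $1-\epsilon/2$. On that event the elite at time $k$ is optimal, and (12) with $i=k-T$ is at most $\epsilon/2$. This proves assertion 3. ∎

**Corollary 3.1** *Let $p=p_0$, $\mu\ge1/2$, and $1\le n\le1/p_0$. Stopped at time $T$, ANT-MARK always returns an optimal policy, and its expected number of policy evaluations is*

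$$O\big(M\,H\log(2H)\min\{N,H^3\}\big),$$

*with an absolute implied constant. For $n=\lfloor1/p_0\rfloor$, the expected number of iterations is $O(MH\log(2H))$.*

**Proof:** There are at most $1+(n+1)T$ evaluations, and

$$(n+1)B\le2M(\ell+1)(n+24/p_0)+4nM=O(M\ell/p_0).$$

For $n=\lfloor1/p_0\rfloor$ we have $np_0\ge1/2$, so $1/\beta\le49$. ∎

The second bound has the same order as Scherrer's bound for PI [18], although no improvement step is performed and at most $16H^3$ ants are used. The same calculation shows that, with $p=p_0$, the expected number of evaluations is $O(M)$ for any fixed $\gamma$, $n$, and $\mu$.

## 4 Complexity issue

### 4.1 A lower bound for all methods

Consider randomized algorithms that know $X$, the action sets, and $\gamma$, and that obtain further information only by evaluating policies. Their other computations are unrestricted. The following construction is an MDP version of the LeadingOnes problem, whose black-box complexity was studied in [8].

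**Theorem 4.1** *For all $\gamma\in(0,1)$, $r\ge1$, and $\alpha\ge2$, there is a family of MDPs with $N=r+1$ and $M=r(\alpha-1)$ that has the following properties.*

1. *An algorithm that always returns an optimal policy makes at least $M/2$ evaluations in expectation on some member.*
2. *An algorithm that makes at most $M/4$ evaluations succeeds with probability at most $e^{-r/8}$ on some member.*

**Proof:** The states are $0,1,\dots,r$. State $0$ is absorbing and has one action. The other states have actions $1,\dots,\alpha$. The family is indexed by $z\in\{1,\dots,\alpha\}^r$. At state $i\ge1$, action $z_i$ leads to $i-1$ and every other action leads to $0$. The arc $(1,z_1)$ costs $-1$, and all other arcs cost $0$.

The *score* of $\sigma$ is the largest $i\ge0$ such that $\sigma$ agrees with $z$ on $1,\dots,i$. We have $V^\sigma(i)=-\gamma^{i-1}$ when $i$ lies between $1$ and the score, and $V^\sigma(i)=0$ otherwise. So an evaluation reveals only the score, and $z$ is the only optimal policy.

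Fix the random choices of the algorithm. Treat its output as one more query, and then let it query all policies in a fixed order. Let $L_i(z)$ be the number of distinct actions used at state $i$ by those queries that have score $i-1$ and precede the first query of score at least $i$. Then $0\le L_i(z)\le\alpha-1$. At least $\sum_iL_i(z)$ queries precede the first query of $z$, so a successful run makes at least that many evaluations.

The map $z\mapsto(L_1(z),\dots,L_r(z))$ is injective. To see this, let $z$ and $z'$ first differ at $i$. The two runs make the same queries up to and including the first $\sigma$ that agrees with $z$ below $i$ and has $\sigma(i)\in\{z_i,z_i'\}$. By symmetry, assume $\sigma(i)=z_i$. This query ends the count $L_i(z)$ and adds a new action to the count $L_i(z')$. Hence $L_i(z')>L_i(z)$.

The map is therefore a bijection onto $\{0,\dots,\alpha-1\}^r$. For uniformly random $z$, the $L_i$ are independent and uniform. Their sum has mean $M/2$, and by Hoeffding's inequality it is at most $M/4$ with probability at most $e^{-r/8}$. Averaging over the random choices of the algorithm proves both assertions. ∎

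Together with Corollary 3.1, this shows that the worst-case expected number of evaluations needed to solve an MDP exactly is $\Theta(M)$ for each fixed $\gamma$.

### 4.2 Comparison with ANT-PI

In ANT-PI, policy switching can make the elite so much better than the ants that none of them is rewarded. The pheromone then stops changing, even though the elite is not optimal.

**Theorem 4.2** *For all $\gamma\in(0,1)$ and $r\ge1$, there is an MDP with $21r+2$ states, at most two actions per state, and a unique optimal policy for which the following holds. Run ANT-PI with uniform $\delta$, a uniformly random initial elite, and any $n$, $\mu$, and reward values. The probability that an ant or an elite is optimal within the first $k$ iterations is at most $(nk+3)e^{-r/10}$.*

**Proof:** Take two absorbing states with costs $0$ and $1-\gamma$, and hence with values $0$ and $1$. All other costs are zero. There are two further kinds of states.

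- At each of $20r$ *bit states*, the right action leads to the absorbing state of value $0$, and the wrong action leads to that of value $1$.
- At each of $r$ *hubs*, the action *go* leads to a uniformly random bit state. The action *safe* leads to the absorbing state of value $1$ with probability $\gamma/4$, and to that of value $0$ otherwise.

Let $f(\sigma)$ be the fraction of bit states at which $\sigma$ is wrong. A hub has value $\gamma^2f(\sigma)$ under *go* and $\gamma^2/4$ under *safe*. The unique optimal policy has $f=0$ and plays *go* at every hub. Summing the values over all states gives

$$1+20\gamma r f(\sigma)\le NJ^\sigma_\delta\le1+20\gamma rf(\sigma)+\gamma r.\tag{13}$$

By Hoeffding's inequality, an average of $20r$ independent indicators deviates from its mean by more than $0.05$ in a given direction with probability at most $e^{-r/10}$. Hence, except with probability at most $(n+3)e^{-r/10}$, the following statements all hold.

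- The initial elite and all ants of iteration 1 have $f\ge0.45$.
- We have $f(\pi^e_1)\le0.3$. Indeed, $\pi^e_1$ can be wrong at a bit state only if both $\pi^e_0$ and the first ant are wrong there, which has probability $1/4$.
- The first ant plays *safe* at some hub $y$. This fails with probability $2^{-r}$.

Condition on such a first iteration. By (3), the new sampling probabilities are a convex combination of the uniform distribution and the choices of the first $n$ ants. The coefficients are the same at every bit state. While the pheromone remains $\tau_1$, an ant therefore has $E[f]\ge0.45$, and it has $f<0.4$ with probability at most $e^{-r/10}$.

By (13), an ant with $f\ge0.4$ has $NJ_\delta\ge1+8\gamma r$. By (13) and Theorem 2.1, the elite $\pi^e_1$ and all later elites have $NJ_\delta\le1+7\gamma r$. Such an ant is not rewarded. So the pheromone remains $\tau_1$ until some ant has $f<0.4$, and this happens in iterations $2,\dots,k$ with probability at most $n(k-1)e^{-r/10}$.

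If it does not happen, no ant is optimal. Moreover, whenever $\pi^e_0$ or an ant plays *go* at $y$, its value there is at least $0.4\gamma^2>\gamma^2/4$. By induction, each of $\pi^e_1,\dots,\pi^e_k$ plays *safe* at $y$ and is not optimal. ∎

The proof also covers time-dependent evaporation. The cost-based visibility values suggested in [4] have no effect on this example, because the actions at each state have equal costs.

### 4.3 The effect of the pheromone

If $\tau_k\equiv1$ is imposed in Figure 1, the algorithm becomes a uniform mutation of the elite followed by policy switching. No mutation rate gives this scheme a linear bound.

**Theorem 4.3** *For all $\gamma\in(0,1)$, $r\ge1$, and $\alpha\ge2$, there are an MDP with $N=2r+1$ and $M=r\alpha$ and an initial elite for which the following holds. With $\tau_k\equiv1$, any $n$, and any $p\in(0,1]$, the expected number of ants generated until the elite is optimal is at least $M(N-1)/4$.*

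**Proof:** Take an MDP from Theorem 4.1, and let state $0$ lead to a uniformly random one of $r$ new *trap* states. Each trap has two self-loop actions, with costs $0$ and $2r\gamma^{-(r+1)}$. Call a policy *free* if it takes the zero-cost action in every trap.

On the states $1,\dots,r$, free policies have the same values as before. Any other policy has value at least $-1+2>0$ on these states, because a uniformly random trap is reached within $r+1$ steps.

Start from a free elite that disagrees with $z$ at all of $1,\dots,r$. By induction and the tie rule, the elite remains free and disagrees with $z$ at all of these states above its score. Its new score is the maximum of its old score and the scores of the free ants.

An ant is free and exceeds the current score by at least $t\ge1$ with probability at most $(p/\alpha)^t(1-p/2)^r$. The expected gain in score in one iteration is thus at most

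$$n\sum_{t\ge1}\Big(\frac p\alpha\Big)^t\Big(1-\frac p2\Big)^r\le\frac{2np}\alpha\,e^{-pr/2}\le\frac{2n}{\alpha r}.$$

The score must rise from $0$ to $r$. If this takes $T'$ iterations, summing the conditional expected gains gives $r\le2nE[T']/(\alpha r)$. Hence $nE[T']\ge\alpha r^2/2=M(N-1)/4$. ∎

## 5 Concluding Remarks

With expiring marks, an ant system with constant parameters converges almost surely, detects its own success, and uses the optimal order of policy evaluations at each fixed discount factor. Theorem 4.2 shows that no polynomial bound holds for ANT-PI in its original form.

Our bounds count evaluations of deterministic stationary policies. When $P$ and $C$ are given explicitly, we claim no improvement in arithmetic running time over methods such as [10]. We also do not claim that the dependence on $H$ is optimal, since the lower bound of Theorem 4.1 does not grow with $H$. Finally, the marks rely on exact values. Extending the analysis to simulated evaluations, as used by the ANT-TD algorithm of [4], would require thresholds that account for estimation error.
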